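# The Limit of Smoothed CRPS Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** CRPS learning combines quantile forecasts with weights that depend on the probability level. Its best-performing version smooths the weights by penalized least squares after every update, but the known guarantees do not cover this step. We determine what the smoothed algorithm learns. For two experts and iid data, its only possible limit is a penalized least *absolute* deviation fit to the optimal weight function. Below an explicit threshold for the penalty, this fit has no bias. For an infinite penalty, it is the outcome of a vote among the quantile levels, which in general differs from the best constant weight. We prove almost sure convergence when the experts share a learning rate and, under an additional condition, for fully adaptive Bernstein online aggregation with a large penalty. With three experts, the algorithm can almost surely discard an expert that reports the true distribution. A change to one line removes this failure.

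## 1. Introduction

The quality of a distributional forecast often differs between the center and the tails. Berrisch and Ziel (2023) therefore run an online aggregation rule at each quantile level and evaluate the result by the continuous ranked probability score (CRPS). They prove rates for this pointwise procedure, building on Bernstein online aggregation (BOA; Wintenberger, 2017).

Their best empirical results come from a variant, *P-Smooth*. It smooths the weights across levels after each update, and the smoothed forecast supplies the gradient for the next update. The case of an infinite penalty is called *P-Constant*. Such smoothing is also used by Ziel (2021), Nitka and Weron (2023), and Berrisch and Ziel (2024). Berrisch and Ziel note that P-Constant differs from learning one constant weight directly, although the two perform alike in their larger simulated samples. To our knowledge, no limit theorem is available for a positive penalty.

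We ask which weights the smoothed algorithm converges to. Each level keeps adjusting its raw weight until the *smoothed* weight suits it, or until it can move no further. The levels thus play a game against each other, and the answer is the equilibrium of that game.

Games of this form are familiar in economics. Their quadratic potential appears in Bramoullé et al. (2014). The case of an infinite penalty is the average voting game, whose equilibrium was characterized by Renault and Trannoy (2005). Our convergence proofs use the Lyapunov method of stochastic approximation (Benaïm, 1999), which Héliou et al. (2017) apply to exponential weights in finite potential games. Fully adaptive BOA needs an additional argument, because its expert-specific learning rates create a drift of the same order as the gradient.

In this manuscript, we

i) Identify the only possible limit of P-Smooth for two experts as a least absolute deviation spline.

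ii) Prove almost sure convergence to it, and locate the penalty at which the regret changes from square-root to linear growth.

iii) Show that smoothing can eliminate a perfect expert out of three, and give a correction.

iv) Show that P-Constant misses the best constant weight in the simulation design of Berrisch and Ziel (2023).

Section 2 describes the algorithm. Section 3 treats two experts and Section 4 treats more. Section 5 revisits the simulation design, and Section 6 concludes. Proofs of the numbered statements are in the Appendix.

## 2. Relevant Aspects of Smoothed CRPS Learning

### 2.1 Notation and algorithm

Fix levels $0<p_1<\dots<p_M<1$ with $M\ge3$. In round $t$, expert $k\le K$ reports $X_{t,m,k}$ as the $p_m$-quantile of $Y_t$. With $\mathrm{QL}_p(q,y)=(\mathbb 1\{y<q\}-p)(q-y)$, an $M\times K$ weight matrix $w$ has the discretized CRPS

$$\ell_t(w)=\frac2M\sum_m \mathrm{QL}_{p_m}\Big(\sum_k w_{m,k}X_{t,m,k},\,Y_t\Big).$$

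Let $D_1,D_2$ be the first and second difference matrices, and let $\alpha\in(0,1]$. The penalty and the smoother are

$$P=\alpha D_1'D_1+(1-\alpha)D_2'D_2,\qquad H=H_\lambda=(I+\lambda P)^{-1},\qquad H_\infty=\mathbf 1\mathbf 1'/M .$$

The matrix $H$ is symmetric and positive semidefinite, $H\mathbf 1=\mathbf 1$, and $H_\lambda\to H_\infty$ as $\lambda\to\infty$.

Starting from uniform raw weights $\beta_0$, the algorithm computes

$$w_{t-1}=H\beta_{t-1},\qquad \widetilde X_{t,m}=\sum_k w_{t-1,m,k}X_{t,m,k},$$

$$g_{t,m}=\mathbb 1\{Y_t<\widetilde X_{t,m}\}-p_m,\qquad r_{t,m,k}=g_{t,m}(\widetilde X_{t,m}-X_{t,m,k}).$$

Each level then updates its row of $\beta$ by one of three gradient-based rules. We drop the index $m$.

* **Fully adaptive BOAG**, the rule of Berrisch and Ziel. With $V_{t,k}=\sum_{i\le t}r_{i,k}^2$ and $E_{t,k}=\max_{i\le t}|r_{i,k}|$, put
$$\eta_{t,k}=\min\Big\{\sqrt{\tfrac{\log K}{V_{t,k}}},\tfrac1{2E_{t,k}}\Big\},\quad R_{t,k}=\tfrac12\sum_{i\le t}r_{i,k}(1-\eta_{i,k}r_{i,k}),\quad \beta_{t,k}\propto\eta_{t,k}e^{\eta_{t,k}R_{t,k}}.$$
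* **Common-rate BOAG.** The same, with each $\eta_{t,k}$ replaced by $\min_j\eta_{t,j}$.
* **EWAG** (exponential weights). Here $\beta_{t,k}\propto\exp\big(c_0(t+1)^{-1/2}\sum_{i\le t}r_{i,k}\big)$ for some $c_0>0$.

We call the last two the *common-rate rules*. The regret against $u$ is $\mathrm{Reg}_T(u)=\sum_{t\le T}(\ell_t(w_{t-1})-\ell_t(u))$.

The printed algorithm of Berrisch and Ziel has the exponent $-\eta R$. We use the sign that rewards good experts, as in their formula for exponential weights. We omit their indicator term in $R$, which vanishes because $|\eta_{t,k}r_{t,k}|\le1/2$.

As in Berrisch and Ziel (2024), we compute $r$ before crossing quantiles are sorted. The 2023 version sorts first. The two versions agree when nothing crosses. For non-crossing experts this holds at $\lambda=\infty$. It also holds for all large $\lambda$ if the experts' disagreement is bounded and the gaps between their consecutive quantiles are bounded away from zero.

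### 2.2 Positivity of the smoothed weights

A second-difference penalty can produce negative weights. We call $\lambda\in(0,\infty]$ *admissible* if $\lambda\alpha^2\ge4(1-\alpha)$.

**Proposition 1.** *If $\lambda$ is admissible, all entries of $H_\lambda$ are positive.*

Every $\lambda>0$ is admissible for $\alpha=1$, and every $\lambda\ge8$ is admissible for the recommended $\alpha=1/2$. From now on, $\lambda$ is admissible and fixed over time.

## 3. Smoothed CRPS Learning with Two Experts

### 3.1 The equilibrium weights

Let $K=2$. We identify $w$ and $\beta$ with their first columns and put $\Delta_{t,m}=X_{t,m,1}-X_{t,m,2}$. Throughout this section we assume:

**(A)** The pairs $(X_t,Y_t)$ are iid and integrable, and $0<|\Delta_{t,m}|\le B$ for a constant $B$. Each risk $Q_m(v)=\mathbb E\,\mathrm{QL}_{p_m}(X_{t,m,2}+v\Delta_{t,m},Y_t)$ has a unique minimizer $a_m$ on $[0,1]$.

Thus $a=(a_1,\dots,a_M)'$ is the optimal pointwise weight function. No density is required.

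**Proposition 2.** *Exactly one vector $u=w^\lambda$ can be written as $u=Hb$ with $b\in[0,1]^M$ and*

$$b_m=1\ \text{ if } u_m<a_m,\qquad b_m=0\ \text{ if }u_m>a_m. \tag{1}$$

*For $\lambda<\infty$, it is*

$$w^\lambda=\operatorname*{arg\,min}_{u\in\mathbb R^M}\ \sum_m|u_m-a_m|+\sum_m\big(u_m-\tfrac12\big)^2+\lambda\,u'Pu. \tag{2}$$

*For $\lambda=\infty$, it is the constant*

$$w^\infty=\max_{j\le M}\ \min\{a_{(j)},\,j/M\}, \tag{3}$$

*where $a_{(1)}\ge\dots\ge a_{(M)}$ are the ordered entries of $a$.*

Formula (3) is the outcome of average voting (Renault and Trannoy, 2005). It is the largest $v$ such that a share of at least $v$ of the levels wants a weight of at least $v$.

The vector $w^\lambda$ depends on the data only through $a$, so it ignores how costly a wrong weight is at each level. For instance, if all $a_m\in\{0,1\}$, then $w^\infty$ is the share of levels won by expert 1, however badly this expert loses the others.

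### 3.2 Convergence

The first result excludes every other limit, even on average and along subsequences.

**Theorem 1.** *For each of the three rules, almost surely,*

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\|w_{t-1}-u\|>0\qquad\text{for all }u\ne w^\lambda .$$

To state the convergence result, let $g_{t,m}(v)$ be the value of $g_{t,m}$ under the weight $v$, and put

$$h_m(v)=\mathbb E[g_{t,m}(v)\Delta_{t,m}],\qquad \sigma_m^2(v)=\mathbb E[g_{t,m}(v)^2\Delta_{t,m}^2],\qquad \phi_m(v)=\frac{h_m(v)}{v\,\sigma^2_m(v)} .$$

For the fully adaptive rule we use the following condition.

**(B)** For every $m$, we have $0<a_m<1$, the functions $h_m$ and $\sigma_m^2$ are continuous, and $\phi_m(v)<2\phi_m(u)$ whenever $a_m<v\le u\le1$.

Section 5 verifies (B) for the simulation design of Berrisch and Ziel (2023).

**Theorem 2.** *Almost surely $w_t\to w^\lambda$ in each of the following cases.*

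*(i) The rule is a common-rate rule, and $\lambda$ is any admissible penalty.*

*(ii) The rule is fully adaptive BOAG, (B) holds, and $\lambda=\infty$. If in addition the $a_m$ are distinct, the same holds for every sufficiently large finite $\lambda$.*

So least squares smoothing inside the feedback loop produces the absolute deviation fit (2). For fully adaptive BOAG outside case (ii), Theorem 1 identifies the only possible limit, but we do not prove convergence.

### 3.3 Consequences for the regret

The algorithm can only issue weights in $\mathcal W_\lambda=H_\lambda[0,1]^M$. This set contains all constant weights. Define

$$\lambda^*=\sup\{\lambda\ge0:\ a+\lambda Pa\in[0,1]^M\}.$$

**Corollary 1.** *The following statements hold almost surely.*

*(i) Suppose that $\sum_mQ_m$ has a unique minimizer $u$ on $\mathcal W_\lambda$, and $u\ne w^\lambda$. Then $\liminf \mathrm{Reg}_T(u)/T>0$ for all three rules.*

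*(ii) If $\lambda>\lambda^*$, then $\liminf\mathrm{Reg}_T(a)/T>0$ for all three rules.*

*(iii) If $\lambda<\lambda^*$ and $a\in(0,1)^M$, then $w^\lambda=a$, and the common-rate rules satisfy $\mathrm{Reg}_T(a)=O(\sqrt{T\log\log T})$.*

Below the threshold, smoothing causes no asymptotic bias, because the raw weights converge to $a+\lambda Pa$ and undo the smoother. Exact fit under a small penalty is a known feature of $L_1$ fidelity terms (Chan and Esedoḡlu, 2005). Above the threshold, part (i) shows that the algorithm can miss even the best weights available to it.

## 4. More Experts and Implementation Remarks

### 4.1 Losing a perfect expert

With two experts, a constant optimal weight function is always the equilibrium. With three experts, even the true distribution can be rejected.

Split the levels into a nonempty lower block and a nonempty upper block. Let $Y_t$ be uniform on $[-\varepsilon,\varepsilon]$ and $S_t$ uniform on $\{1,2\}$, all independent. The experts report

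$$(X_{t,m,1},X_{t,m,2})=\begin{cases}(\varepsilon,-S_t)&\text{on the lower block,}\\ (S_t,-\varepsilon)&\text{on the upper block,}\end{cases}\qquad X_{t,m,3}=(2p_m-1)\varepsilon. \tag{4}$$

For $\varepsilon<1$ no expert has crossing quantiles. Expert 1 is too high at every level, expert 2 is too low, and expert 3 reports the true quantiles.

**Theorem 3.** *For every admissible $\lambda$ there are $c,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$ and each of the three rules,*

$$w_{t,m,3}\to0\quad\text{almost surely, for all }m.$$

*Moreover, the algorithm's loss is at least $c$ in every round, even if its forecast is sorted. The loss of expert 3 is at most $4\varepsilon$.*

The lower levels choose expert 1 to offset the weight on expert 2 that they receive from the upper levels. The upper levels do the reverse, and each block sustains the other's error. Smoothing bias plays no role, since $H$ leaves the optimal weights unchanged.

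### 4.2 Smoothing the regrets

The cause of the failure is that each level ignores its effect on the others. The chain rule gives a remedy. Put $\rho_t=Hr_t$ and feed the update rule with

$$\bar r_{t,m,k}=\rho_{t,m,k}-\sum_j\beta_{t-1,m,j}\,\rho_{t,m,j} \tag{5}$$

in place of $r_{t,m,k}$. Apart from the centering, Berrisch and Ziel already treat their B-spline basis matrix in this way.

**Proposition 3.** *With (5), for every $K$, every data sequence and every matrix $b$ whose rows are probability vectors,*

$$\mathrm{Reg}_T(Hb)\le\frac2M\sum_m\max_k\sum_{t\le T}\bar r_{t,m,k}.$$

*If the experts differ by at most $B$ at each level, EWAG with $c_0=\sqrt{8\log K}/B$ gives $\mathrm{Reg}_T(Hb)\le4B\sqrt{T\log K}$.*

The corrected algorithm therefore competes with every weight function that the smoother can produce, including all single experts and all constant combinations. The additional cost is one multiplication by $H$ per round.

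Our results concern a fixed $\lambda$. In practice, $\lambda$ is often selected by past performance from a grid that includes zero. Such tuning can avoid linear regret by abandoning the affected penalties.

## 5. The Simulation Design Revisited

Berrisch and Ziel (2023) take $Y_t\sim\mathcal N(0,1)$, the experts $\mathcal N(-1,1)$ and $\mathcal N(3,4)$, and the 99 percentiles. Let $F$ be the standard normal distribution function and $q_m=F^{-1}(p_m)$. With $F_m(v)=F(3-4v+(2-v)q_m)$, we have

$$a_m=\frac{3+q_m}{4+q_m},\qquad h_m=(4+q_m)(p_m-F_m),\qquad \sigma_m^2=(4+q_m)^2\big(p_m^2+(1-2p_m)F_m\big).$$

We first verify (B). The ratio $h_m/\sigma_m^2$ decreases in $F_m$ and hence increases in $v$. So $\phi_m(v)\le(u/v)\phi_m(u)$ for $a_m<v\le u$, which settles the case $u<2v$.

The case $u\ge2v$ arises only for $p_m\in\{0.01,0.02\}$, and then $0.4<v\le0.5$ and $u>0.8$. At both levels, normal tables give $F_m(0.5)\ge0.6p_m$ and $F_m(0.8)\le0.2p_m$. Thus $h_m(u)\ge2h_m(v)$ and $\sigma_m^2(u)\le\sigma^2_m(v)$, so $\phi_m(v)\le1.25\,\phi_m(u)$.

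The $a_m$ are distinct, so Theorem 2 applies to the original algorithm for all large $\lambda$. The value $a_{29}\approx0.7099$ lies between $70/99$ and $71/99$, and exactly 70 of the $a_m$ exceed it. By (3), **P-Constant converges almost surely to $a_{29}\approx0.710$.**

On the other hand, the symmetry of the grid gives

$$\sum_mh_m(3/4)=\sum_mq_m\big(F(q_m)-F(1.25q_m)\big)<0 .$$

The risk is strictly convex, so **the best constant weight exceeds $0.75$.** By Corollary 1, P-Constant has linear regret against it.

To indicate the size of the effect, the Gaussian formula for the expected CRPS gives about $0.564$ for the true distribution, $0.572$ for the best constant weight (about $0.757$), and $0.581$ for the limit of P-Constant. Voting roughly doubles the excess score.

## 6. Summary and Conclusion

Smoothing inside the feedback loop changes the target of CRPS learning. For two experts, the target is the absolute deviation spline (2). It is exact for small penalties and becomes the vote (3) for an infinite penalty. For three experts, the algorithm can eliminate the true distribution. Smoothing the regrets as well as the weights restores a regret guarantee.

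It remains open whether fully adaptive BOAG with two experts converges for all admissible penalties, and whether condition (B) is needed.

## Appendix

### Proof of Proposition 1

The case $\lambda=\infty$ is clear. Let $L=D_1'D_1$, so that $(Lx)_m=\sum_{|j-m|=1}(x_m-x_j)$. Let $\Pi$ be the diagonal matrix that sets the first and last coordinate to zero. Then $D_2'D_2=L\Pi L$. By admissibility there are $c\ge0$ and $d>0$ with $c+d=\lambda\alpha$ and $cd=\lambda(1-\alpha)$.

Take $f\ge0$ with $f\neq0$, and put $u=Hf$ and $v=u+c\Pi Lu$. Then $u+cLu+dLv=f$. At interior levels this reads $v+dLv=f$. At the two ends, where $u=v$, it reads $v+cLu+dLv=f$.

Let $\mu$ be the smallest of all entries of $u$ and $v$. It is attained by $v$, since $u_m=\mu$ implies $v_m\le u_m$. Suppose that $\mu\le0$ and $v_m=\mu$. Then every term on the left of the equation at $m$ is nonpositive. Hence $f_m=0$ and $(Lv)_m=0$, so $v=\mu$ at the neighbors of $m$. Repeating the argument gives $f=0$, a contradiction. Thus $u>0$. ∎

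### Proof of Proposition 2

The convex function

$$\Phi(b)=\tfrac12b'Hb-a'b$$

has gradient $Hb-a$. So (1) is the optimality condition for minimizing $\Phi$ on $[0,1]^M$. Two minimizers $b,\tilde b$ of $\Phi$ on any convex set satisfy $(b-\tilde b)'H(b-\tilde b)=0$, and hence $Hb=H\tilde b$. This gives existence and uniqueness.

For $\lambda<\infty$, the quadratic part of (2) has gradient $2b-\mathbf 1$, where $b=(I+\lambda P)u$. The optimality condition for (2) is therefore $1-2b_m\in\partial|u_m-a_m|$ for all $m$. This is (1) together with $b\in[0,1]^M$.

For $\lambda=\infty$, condition (1) gives $\#\{m:a_m>u\}\le Mu\le\#\{m:a_m\ge u\}$. By the first inequality, no term in (3) exceeds $u$. If $u>0$, the second shows that the term with $j=\#\{m:a_m\ge u\}$ is at least $u$. ∎

### Two lemmas

Unless stated otherwise, the constants $c,C>0$ and the symbols $O,o,\asymp$ may depend on the sample path. In a formula for a given round, state variables without a time index refer to the start of that round. We often drop $m$.

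Since $\sum_{i\le t}r_{i,k}^2/\sqrt{V_{i,k}}\le2\sqrt{V_{t,k}}$, both BOAG rules satisfy

$$0\le\tfrac12\eta_{t,k}\sum_{i\le t}r_{i,k}-\eta_{t,k}R_{t,k}\le\log K. \tag{6}$$

For $K=2$, put $z_t=-g_t\Delta_t$, so that $r_{t,1}=(1-w)z_t$ and $r_{t,2}=-wz_t$. Given the earlier rounds, $z_t$ has mean $-h(w)$ and second moment $\sigma^2(w)$. The latter is bounded above and away from zero. As a subgradient of $Q$, the function $h$ is nondecreasing and satisfies

$$(v-a)h(v)\ge Q(v)-Q(a)>0\qquad\text{for }v\in[0,1]\setminus\{a\}. \tag{7}$$

We write $\theta=\log(\beta/(1-\beta))$ and $s=\beta(1-\beta)$, and note that $s|\theta|\le1$.

The martingale strong law is used in the following form. For bounded martingale differences $\zeta_i$ and predictable $c_i\in[0,1]$, almost surely $\sum_{i\le t}c_i\zeta_i=O\big((1+\sum_{i\le t}c_i^2)^{2/3}\big)$.

**Lemma 1.** *Under (A), the following holds almost surely for each rule and each $0<v<a_m$. Let $N_t=\#\{i\le t:w_{i-1,m}>v\}$. Along any sequence of times with $N_t/t\to0$, we have $\beta_{t,m}\to1$. The symmetric statement holds for $a_m<v<1$, with limit $0$.*

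*Proof.* On $[0,v]$ we have $h\le h(v)<0$. Along the sequence, the strong law gives $\sum_{i\le t}z_i\ge ct$ and $\sum_{i\le t}r_{i,1}\ge ct$ eventually. All learning rates are at least $c/\sqrt t$. For the common-rate rules, using (6) for BOAG, we get $\theta_t\ge c\sqrt t-C$.

For the fully adaptive rule, $\eta_{t,1}R_{t,1}\ge c\sqrt t-C$ and $\log(\eta_{t,1}/\eta_{t,2})\ge-O(\log t)$. Put $U_t=1+\sum_{i\le t}w_{i-1}^2$, so that $U_t\ge v^2N_t$. The strong law gives

$$\sum_{i\le t}r_{i,2}\le BN_t+O(U_t^{2/3}),\qquad V_{t,2}=\sum_{i\le t}w^2\sigma^2(w)+O(U_t^{2/3}).$$

As $V_{t,2}\ge V_{1,2}>0$, it follows that $V_{t,2}\ge cU_t$. Hence $\eta_{t,2}R_{t,2}\le C(\sqrt{N_t}+t^{1/6})=o(\sqrt t)$, and $\theta_t\to\infty$. Exchanging the experts gives the symmetric statement. ∎

Call a sequence $\xi_t$ *negligible* if

$$\max_{n<t\le n+\sqrt n}\Big\|\sum_{n<i\le t}\xi_i\Big\|\to0\qquad(n\to\infty).$$

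Sequences of order $o(t^{-1/2})$ are negligible. Almost surely, so are bounded martingale differences multiplied by predictable coefficients of order $O(t^{-1/2})$. To see this, truncate the coefficients at $\pm t^{-1/3}$, which changes finitely many terms. By Azuma's maximal inequality, the maximum exceeds $\delta>0$ with probability at most $2\exp(-c\delta^2n^{1/6})$ for a deterministic $c$. Borel–Cantelli then applies.

The next lemma is a deterministic form of the Lyapunov argument in Benaïm (1999).

**Lemma 2.** *Let $\beta_t\in[0,1]^M$ satisfy $\beta_t-\beta_{t-1}=d_t+\xi_t=O(t^{-1/2})$, with $\xi_t$ negligible. Let $G\ge0$ be continuous. Let $\Psi$ have a Lipschitz gradient and take finitely many values on $\{G=0\}$. If*

$$\nabla\Psi(\beta_{t-1})'d_t\le-t^{-1/2}\big(cG(\beta_{t-1})-o(1)\big),$$

*then $G(\beta_t)\to0$.*

*Proof.* The vectors $\nabla\Psi(\beta_{t-1})$ have uniformly bounded variation on the windows $(n,n+\sqrt n]$. By summation by parts, $\nabla\Psi(\beta_{t-1})'\xi_t$ is negligible. Taylor's formula gives

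$$\Psi(\beta_t)-\Psi(\beta_{t-1})\le-ct^{-1/2}G(\beta_{t-1})+e_t \tag{8}$$

with $e_t$ negligible. Splitting into windows, we obtain $\sum_{n<i\le t}e_i\le\epsilon_n(1+\tau)$, where $\tau=\sum_{n<i\le t}i^{-1/2}$ and $\epsilon_n\to0$.

Suppose that $\Psi(\beta_t)$ does not converge. Then it crosses upwards, infinitely often, an interval $[x,y]$ disjoint from $\Psi(\{G=0\})$. By compactness, $G\ge\delta>0$ on $\Psi^{-1}[x,y]$. Summing (8) over a crossing gives $y-x-o(1)\le-c\delta\tau+\epsilon_n(1+\tau)$. This is impossible for late crossings.

So $\Psi(\beta_t)$ converges, and (8) gives $\sum_{n<i\le n+\sqrt n}i^{-1/2}G(\beta_{i-1})\to0$. If $G(\beta_n)\ge\delta$, uniform continuity keeps $G\ge\delta/2$ during a fixed fraction of this window. Hence $G(\beta_n)\ge\delta$ holds only finitely often. ∎

### Proof of Theorem 1

Work on the event of Lemma 1. Suppose that $\delta_n=T_n^{-1}\sum_{t\le T_n}\|w_{t-1}-u\|\to0$ for some $u$ and some $T_n\to\infty$. Put $\epsilon_n=\sqrt{\delta_n}+T_n^{-1/2}$. For all $t\in[\epsilon_nT_n,T_n]$, we have $t^{-1}\sum_{i\le t}\|w_{i-1}-u\|\le\sqrt{\delta_n}$.

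By Lemma 1, uniformly over these $t$, we have $\beta_{t,m}\to1$ if $u_m<a_m$ and $\beta_{t,m}\to0$ if $u_m>a_m$. Any cluster point $b$ of $T_n^{-1}\sum_{t\le T_n}\beta_{t-1}$ therefore satisfies (1) and $Hb=u$. So $u=w^\lambda$. ∎

### Proof of Theorem 2(i)

Let $\gamma_t=c_0/\sqrt{t+1}$ for EWAG and $\gamma_t=\eta_t/2$ for BOAG. Since $\max_kV_{t,k}\ge\frac14\sum_{i\le t}z_i^2\asymp t$, both rules have $\gamma_t\asymp t^{-1/2}$ and $\gamma_t/\gamma_{t-1}=1+O(1/t)$. Both also satisfy

$$\theta_t=\frac{\gamma_t}{\gamma_{t-1}}\big(\theta_{t-1}+\gamma_{t-1}z_t+O(1/t)\big).$$

As $s|\theta|\le1$, the leading factor changes $\beta_t$ only by $O(1/t)$. Therefore

$$\beta_{t,m}-\beta_{t-1,m}=\gamma_ms_mz_{t,m}+O(1/t). \tag{9}$$

We apply Lemma 2 with $d_{t,m}=-\gamma_ms_mh_m(w_m)$, $\Psi=\Phi$ and

$$G(b)=\sum_mb_m(1-b_m)\big(Q_m((Hb)_m)-Q_m(a_m)\big).$$

The drift inequality follows from (7). If $G(b)=0$, then $\partial_m\Phi(b)=0$ whenever $0<b_m<1$. So $b$ minimizes $\Phi$ on the smallest face of the cube that contains $b$, and this face determines both $\Phi(b)$ and $Hb$. Each of them thus takes finitely many values on $\{G=0\}$.

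It follows that $G(\beta_t)\to0$, so $w_t$ approaches a finite set. Its increments tend to zero, so it converges. Theorem 1 identifies the limit. ∎

### Proof of Theorem 2(ii)

*Step 1: the drift.* Since $0<a_m<1$, condition (1) excludes $w^\lambda=\mathbf 0$ and $w^\lambda=\mathbf 1$. By Proposition 1, $w_m\ge c\max_jw_j$, and likewise for $1-w$. Theorem 1, applied to $u=\mathbf 0$ and $u=\mathbf 1$, now gives $V_{t,k}\asymp t$ at every level and for both experts. In particular, eventually $\eta_{t,k}=\sqrt{\log2/V_{t,k}}$.

Put $\kappa_k=R_k/V_k$, which is bounded. Expanding the square root gives

$$\eta_{t,k}R_{t,k}-\eta_{t-1,k}R_{t-1,k}=\tfrac12\eta_k\big(r_{t,k}-\kappa_kr_{t,k}^2\big)+O(1/t).$$

The increments of $\log\eta_k$ are $O(1/t)$. Hence $\beta_t-\beta_{t-1}=d_t+\xi_t=O(t^{-1/2})$, where $\xi_t$ is negligible and, at each level,

$$d_t=-\frac s2\Big\{\eta_1(1-w)\big[h+\kappa_1(1-w)\sigma^2\big]+\eta_2w\big[h-\kappa_2w\sigma^2\big]\Big\}. \tag{10}$$

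Here $h$ and $\sigma^2$ are evaluated at $w$.

*Step 2: the sign of the drift.* Fix a level and let $u_m=\limsup_tw_{t,m}$. Put $\phi^*(u)=\max_{a\le v\le u}\phi(v)$ for $u\ge a$, and $\phi^*(u)=0$ otherwise. This function is continuous because $h(a)=0$. By (B), $\phi^*(u)<2\phi(u)$ for $u>a$. We have

$$\limsup\kappa_2\le\tfrac12\phi^*(u_m),\qquad s\kappa_1=s\kappa_2\sqrt{V_2/V_1}+o(1),\qquad \liminf s\kappa_k\ge0\quad(k=1,2). \tag{11}$$

The first relation follows from $R_2=\frac12\sum wh(w)+o(t)$ and $V_2=\sum w^2\sigma^2(w)+o(t)$. The second follows from $\theta=\sqrt{\log2}\,(\kappa_1\sqrt{V_1}-\kappa_2\sqrt{V_2})+O(1)$ and $s|\theta|\le1$. For the third, note that

$$aR_1+(1-a)R_2=\tfrac12\sum(w-a)h(w)+o(t)\ge-o(t).$$

So $\max_k\kappa_k\ge-o(1)$, and the second relation transfers this bound to both $s\kappa_1$ and $s\kappa_2$.

Substituting (11) into (10) gives two statements.

* **Down.** Let $I\subset(a,1]$ be compact with $\min_I\phi>\frac12\phi^*(u_m)$. Whenever $w\in I$, we have $d_t\le-t^{-1/2}(cs-o(1))$.
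* **Up.** For every $y\in[0,a)$ there is $\nu>0$, independent of $\lambda$ and of the path, with the following property. If $u_m\le a+\nu$, then $d_t\ge t^{-1/2}(cs-o(1))$ whenever $w\le y$.

For Down, the first bracket in (10), multiplied by $s$, is at least $-o(1)$. The second bracket equals $w\sigma^2(\phi(w)-\kappa_2)$, which is eventually at least $c$.

For Up, the second bracket, multiplied by $s$, is at most $o(1)$. Also $\limsup\sqrt{V_2/V_1}\le C_1/(1-a-\nu)$, where $C_1$ depends only on the bounds for $\sigma^2$. The first bracket, multiplied by $s$, is thus at most

$$s\Big(h(y)+\frac{B^2C_1\phi^*(a+\nu)}{1-a-\nu}\Big)+o(1).$$

The term in parentheses is negative for small $\nu$.

*Step 3: oscillations vanish as $\lambda\to\infty$.* Let $\bar\beta_t$ be the mean of $\beta_t$ over the levels. We claim that for every $\epsilon>0$ there is $\lambda_0<\infty$ such that, for each $\lambda\in[\lambda_0,\infty]$, almost surely $\limsup\bar\beta_t-\liminf\bar\beta_t<\epsilon$.

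Suppose not. Then there are penalties $\lambda_n\to\infty$, possibly infinite, and for each $n$ a path satisfying Steps 1 and 2, such that the lower and upper limits of $\bar\beta_t$ tend to some $l<u$ as $n\to\infty$.

Let $J=\{m:a_m\ge u\}$. By (B), there is a closed interval $I$, a neighborhood of $u$ in $[0,1]$, with $I\subset(a_m,1]$ and $\min_I\phi_m>\frac12\phi_m^*(u)$ for all $m\notin J$. Choose $x,y$ with $\max\{l,\min I\}<x<y<u$ such that $[x,y]$ contains no multiple of $1/M$.

Since $H_{\lambda_n}\to H_\infty$, the differences $w_{t,m}-\bar\beta_t$ are uniformly small for large $n$. Fix such an $n$. For large $t$, Down applies to every $m\notin J$ when $\bar\beta\ge x$. Likewise Up, with $(y+u)/2$ in place of $y$, applies to every $m\in J$ when $\bar\beta\le y$.

Let $\chi$ equal $0$ below $x$ and $1$ above $y$, and be linear in between. Define

$$\Psi(b)=M\int_0^{\bar b}\chi-\sum_{m\in J}b_m,$$

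$$G(b)=\chi(\bar b)\sum_{m\notin J}b_m(1-b_m)+(1-\chi(\bar b))\sum_{m\in J}b_m(1-b_m).$$

Then $\nabla\Psi'd_t=\chi\sum_{m\notin J}d_{t,m}-(1-\chi)\sum_{m\in J}d_{t,m}$, so the drift inequality of Lemma 2 holds. Moreover, $\Psi$ takes finitely many values on $\{G=0\}$:

* If $\bar b\le x$, then $\Psi(b)=-\sum_{m\in J}b_m$ is an integer.
* If $\bar b\ge y$, then $\Psi(b)$ is a constant plus the integer $\sum_{m\notin J}b_m$.
* The case $x<\bar b<y$ cannot occur, as $b$ would be a vertex of the cube.

Hence $G(\beta_t)\to0$. But $\bar\beta_t$ crosses $[x,y]$ infinitely often in vanishing steps, and $G$ is bounded away from zero when $\bar b$ lies in the middle third of $[x,y]$. This contradiction proves the claim.

For $\lambda=\infty$ the claim holds for every $\epsilon$. So $w_t$ converges, and Theorem 1 identifies the limit.

*Step 4: large finite $\lambda$.* Let the $a_m$ be distinct. By Step 3, for large $\lambda$ the cluster points of all coordinates of $w_t$ lie in one interval that contains at most one $a_m$. By Lemma 1, $\beta_{t,j}$ converges for all levels $j$ except at most one, say $m$. Thus $w_{t,m}=H_{mm}\beta_{t,m}+\text{const}+o(1)$.

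Suppose that $\beta_{t,m}$ does not converge. Choose $[x,y]$ strictly between its lower and upper limits, and close to the upper one. While $\beta_m\in[x,y]$, Down applies if $u_m>a_m$, and Up applies otherwise.

Let $\chi$ be a tent function supported on $[x,y]$. Apply Lemma 2 with $G(b)=\chi(b_m)$ and $\Psi(b)=\pm\int_0^{b_m}\chi$, taking the plus sign for Down. It gives $\chi(\beta_{t,m})\to0$, which contradicts the repeated crossings. So $w_t$ converges, and the limit is $w^\lambda$ by Theorem 1. ∎

### Proof of Corollary 1

A martingale with bounded increments is almost surely $O(\sqrt{T\log\log T})$. Hence, for fixed $u$,

$$\mathrm{Reg}_T(u)=\frac2M\sum_{t\le T}\sum_m\big(Q_m(w_{t-1,m})-Q_m(u_m)\big)+O(\sqrt{T\log\log T}).$$

In (i), compactness gives for every $\epsilon>0$ a $\delta>0$ such that the inner sum is at least $\delta(\|w_{t-1}-u\|-\epsilon)$. Now apply Theorem 1. In (ii), $a$ lies outside the compact set $\mathcal W_\lambda$, so the inner sum is bounded away from zero.

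In (iii), $b=a+\lambda Pa$ lies in $(0,1)^M$ and $Hb=a$. So $w^\lambda=a$ and $\beta_t\to b$. In particular, each $s_m$ stays bounded away from zero. With $\zeta_{t,m}=z_{t,m}+h_m(w_m)$, equations (7) and (9) give

$$c\sum_m\big(Q_m(w_m)-Q_m(a_m)\big)\le\sqrt t\,\big(\Phi(\beta_{t-1})-\Phi(\beta_t)\big)+\sum_m\sqrt t\,\gamma_ms_m(w_m-a_m)\zeta_{t,m}+O(t^{-1/2}).$$

Sum over $t\le T$. Since $\Phi$ is bounded, summation by parts shows that the first term contributes $O(\sqrt T)$. The second is a martingale transform with almost surely bounded coefficients. By truncation, it contributes $O(\sqrt{T\log\log T})$. ∎

### Proof of Theorem 3

At each level, let $+$ denote the expert that reports $\pm\varepsilon$ in (4), and let $-$ denote the expert that reports $\pm S_t$. Put $\pi_m=p_m$ on the lower block and $\pi_m=1-p_m$ on the upper block. Let $\delta=\frac18\min_{m,j}H_{mj}$ and $\varepsilon\le\delta/4$. We prove by induction that

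$$\beta_{t,m,+}\ge1/8\qquad\text{for all }m\text{ and }t. \tag{12}$$

If (12) holds at time $t-1$, experts 1 and 2 both have smoothed weight at least $\delta$ at every level. So $x=w_{t-1,m,-}\in[\delta,1-\delta]$. The forecast is within $\varepsilon$ of $-xS_t$ on the lower block and of $xS_t$ on the upper block. It misses $Y_t$ by at least $\delta/2$, which gives the stated loss bound with or without sorting.

It follows that $g=-p_m$ on the lower block and $g=1-p_m$ on the upper block. With $e=2p_m(1-p_m)\varepsilon$, we get

$$r_{t,3}\ge\pi\delta/2,\qquad r_{t,+}=r_{t,3}+e\le2r_{t,3},\qquad r_{t,-}\le-\pi\delta/2,\qquad |r_{t,k}|\le3. \tag{13}$$

*Common-rate rules.* The map $r\mapsto r(1-\eta r)$ is increasing for $|\eta r|\le1/2$. So under both rules, expert $+$ has the largest raw weight, and (12) persists. By (13), and (6) for BOAG, its log-odds against either competitor grow at least like $\sqrt t$. Thus $\beta_{t,+}\to1$.

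*Fully adaptive rule, late rounds.* Suppose that (12) holds before time $t$. By (6) and (13), there is a deterministic $t_0$, independent of $\varepsilon$, such that $t\ge t_0$ implies $\eta_{t,k}=\sqrt{\log3/V_{t,k}}$ for all $k$, and $\beta_{t,-}\le\beta_{t,+}$.

Let $\mu_t$ and $v_t$ be the empirical mean and variance of $r_{1,3},\dots,r_{t,3}$. The function $f_t(\mu)=\mu/\sqrt{\mu^2+v_t}$ is nondecreasing for $\mu>0$. From $\eta_{t,+}\ge\eta_{t,3}/2$ and (6), we obtain for $t\ge t_0$

$$\log\frac{\beta_{t,+}}{\beta_{t,3}}\ge-\log6+\tfrac12\sqrt{t\log3}\,\big(f_t(\mu_t+e)-f_t(\mu_t)\big). \tag{14}$$

So $\beta_{t,3}\le6\beta_{t,+}$, and (12) holds at time $t$.

*Fully adaptive rule, early rounds.* Consider the recursion with $g$ frozen at the values above, first with $\varepsilon=0$. Then $r_+=r_3=\pi xS_t$ and $r_-=-\pi(1-x)S_t$.

Inductively, $\beta_+=\beta_3\ge\beta_-$ at all levels. Indeed, this property makes all raw weights at most $1/2$, so $x\le1/2$ and $|r_-|\ge r_+$. Therefore $\eta_-\le\eta_+$, while $R_-<0<R_+$, and the property persists. In particular, $\beta_+\ge1/3$.

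The frozen recursion is continuous in $\varepsilon$ at $0$, and there are finitely many sequences $S_1,\dots,S_{t_0}$. For small $\varepsilon$ it thus satisfies (12) up to time $t_0$. By induction it coincides with the actual recursion up to that time. This proves (12) for all $t$.

*Fully adaptive rule, the limit.* Given the past, $r_{t,3}$ takes two equally likely values that differ by $\pi x\ge\pi\delta$. The strong law gives $\liminf v_t\ge\pi^2\delta^2/4$. Since $\mu_t$ and $v_t$ are bounded, the difference $f_t(\mu_t+e)-f_t(\mu_t)$ is eventually bounded away from zero. By (14), $\beta_{t,m,3}\to0$ at every level, and hence $w_{t,m,3}\to0$. ∎

### Proof of Proposition 3

Let $\langle\cdot,\cdot\rangle$ be the entrywise inner product. By convexity of the quantile loss and symmetry of $H$,

$$\tfrac M2\big(\ell_t(H\beta_{t-1})-\ell_t(Hb)\big)\le\langle r_t,H(b-\beta_{t-1})\rangle=\langle\rho_t,b-\beta_{t-1}\rangle=\langle\bar r_t,b\rangle .$$

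Summing over $t$ gives the first claim.

The sum $\sum_t\bar r_{t,m,k}$ is the ordinary regret of level $m$ for the linear losses $-\rho_{t,m,k}$. By Proposition 1, these losses lie in an interval of length $B$ in each round. For losses in $[0,1]$, exponential weights with rate $\sqrt{8\log(K)/t}$ in round $t$ have regret at most $\sqrt{2T\log K}+\sqrt{\log(K)/8}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). Multiplying by $2B$ gives the second claim. ∎
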